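# A Short Proof of the Potential Decrease for FWLP

Claude

*Autonomous unpublished manuscript*

## Abstract

FWLP is a primal-dual Frank-Wolfe algorithm for linear programming introduced in the thesis of Hough [8]. The main theorem of that thesis says that iteration $k$ reduces a potential function by the factor $k/(k+1)$, the chosen primal index being held fixed. We prove this, for both dual feasible and dual infeasible iterates, with one three-line calculation that uses only the fact that the Lagrangian is affine in each argument. The same calculation gives the multi-step version in the thesis. Its remaining two theorems follow quickly under its standing assumption that the artificial bounds hold strictly at an optimal primal-dual pair.

As a separate application, we combine the calculation with Robinson's induction for fictitious play. When FWLP is started within its artificial bounds on a problem with $m$ equality constraints, its primal-dual gap is $\mathcal O(k^{-1/(2m+2)})$, with a constant depending on the problem data.

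## 1 Introduction

Very large linear programs have renewed interest in methods that never solve a system of linear equations. FWLP [8] is one of the simplest. It places artificial bounds on the primal and dual variables and then takes a Frank-Wolfe step [3] in each variable in turn.

The result singled out in the introduction and conclusions of [8] is that a potential function, combining the two infeasibilities with the duality gap, contracts at every step [8, Theorems 6.1.5 and 6.1.6]. We refer to this as the main theorem. Its proof in the dual infeasible case derives a relation for each of four terms, applies two lemmas on the $1$-norm, and adds the results so that the unwanted terms cancel. The dual feasible case and the multi-step version [8, Theorem 6.1.7] are each proved by another calculation.

The splitting into terms can be avoided. Each potential is a multiple of $\max_s \mathcal L(x,s)-\mathcal L(r,y)$, where $r$ is the point toward which the primal variable moves. Once the maximizer $s$ is frozen, this is an affine function of $(x,y)$ that vanishes at $(r,s)$. FWLP steps toward exactly that point.

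### Outline

Sections 2 and 3 give the notation and the algorithm, and Section 4 discusses earlier work. The new proof of the main theorem consists of Lemma 5.1.1 and the substitution in Theorem 5.1.2. The rest of Section 5.1 reproves the other theorems of [8, Chapter 6]. Section 5.2 proves the convergence rate and is not needed for anything before it. No result of [8] is used in our proofs.

## 2 Notation

We write $e$ for the vector of ones, $e_i$ for the $i$th coordinate vector, and $[u]_i$ for the $i$th entry of $u$. The subscripts $k$ and $t$ count iterations. The function $\operatorname{sgn}$ acts entrywise, and $\operatorname{sgn}(0)$ is any fixed number in $[-1,1]$.

## 3 Background

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, consider the linear programs

$$\min\{c^\top x: Ax=b,\ x\ge0\},\tag{LP}$$

$$\max\{b^\top y: A^\top y\le c\}.\tag{DLP}$$

Their Lagrangian,

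$$\mathcal L(x,y)=c^\top x+y^\top(b-Ax)=b^\top y+x^\top(c-A^\top y),$$

is affine in each argument. For parameters $\xi,\eta>0$, let

$$\mathcal X=\{x\ge0: e^\top x\le\xi\},\qquad \mathcal Y=\{y:\|y\|_\infty\le\eta\}.$$

Let $\delta(y)=\max\{0,\max_i[A^\top y-c]_i\}$ denote the dual infeasibility, and define

$$p(x)=\max_{s\in\mathcal Y}\mathcal L(x,s)=c^\top x+\eta\|b-Ax\|_1,$$

$$d(y)=\min_{r\in\mathcal X}\mathcal L(r,y)=b^\top y-\xi\,\delta(y).$$

The maximum is attained at $s=\eta\operatorname{sgn}(b-Ax)$. The primal-dual gap is $\rho(x,y)=p(x)-d(y)$.

**Algorithm 3.1** (FWLP [8, Algorithm 6.1]). Start from $x_1\in\mathbb R^n$ and $y_1\in\mathbb R^m$. For $k=1,2,\dots$:

1. Choose $i_k\in\operatorname{argmin}_i[c-A^\top y_k]_i$. Set $r_k=\xi e_{i_k}$ if this minimum is negative, and $r_k=0$ otherwise.
2. Set $x_{k+1}=\frac{k}{k+1}x_k+\frac1{k+1}r_k$.
3. Set $s_k=\eta\operatorname{sgn}(b-Ax_{k+1})$ and $y_{k+1}=\frac{k}{k+1}y_k+\frac1{k+1}s_k$.

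Thus $r_k$ minimizes $\mathcal L(\cdot,y_k)$ over $\mathcal X$, and $s_k$ maximizes $\mathcal L(x_{k+1},\cdot)$ over $\mathcal Y$. Summing the updates gives, for $k<k'$,

$$k'\,(x_{k'},y_{k'})=k\,(x_k,y_k)+\sum_{t=k}^{k'-1}(r_t,s_t).\tag{3.1}$$

The following assumption is in force throughout [8, Chapter 6]. We use it only where we say so.

**Assumption 1.** (LP) and (DLP) have optimal solutions $x^*$ and $y^*$ with $e^\top x^*<\xi$ and $\|y^*\|_\infty<\eta$.

Under this assumption, strong duality gives a common optimal value $v=c^\top x^*=b^\top y^*$.

## 4 Literature Review

### 4.1 FWLP and related algorithms

Besides the original proof, the closest work is that of Hough and Vavasis [10]. They derive a potential recursion for a regularized variant, FWLP-P, again by adding four separate relations. They obtain an $\mathcal O(1/\sqrt k)$ rate for that variant and leave the convergence of FWLP open.

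Hough [9] later proved convergence of the simultaneous Frank-Wolfe iteration for monotone $C^1$ variational inequalities, using differential inclusions. He notes that the alternating update of FWLP differs from that iteration. Harks [5] obtains rates for the simultaneous iteration on polytopes, under a coercivity condition that bilinear problems generally fail.

### 4.2 Fictitious play

FWLP is an alternating form of Brown's fictitious play [2]. The cancellation $\mathcal L(r,s)-\mathcal L(r,s)=0$ in our proof is a familiar idea there. It is the reason that the gap decays along continuous-time best-response dynamics, as in Harris [6] and Hofbauer and Sorin [7]. Freezing the previous oracle answer also appears in [9, proof of Theorem 13], and [8, Section 6.1.1] identifies the potentials with the gap after proving their decrease. Our observation is that, with the primal target frozen, this cancellation proves the discrete inequalities of [8] directly.

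Robinson [11] proved that fictitious play converges in matrix games, and Shapiro [12] extracted a rate from her proof. Gidel et al. [4] transfer that rate to simultaneous Frank-Wolfe for bilinear problems on polytopes, with an exponent determined by the numbers of vertices. The induction in Section 5.2 is Robinson's, carried out on an affine dimension instead of a number of strategies.

## 5 Analyzing FWLP through the Lagrangian

### 5.1 Theoretical results

For $r\in\mathbb R^n$, define

$$V_r(x,y)=p(x)-\mathcal L(r,y)=-r^\top(c-A^\top y)+\eta\|b-Ax\|_1+c^\top x-b^\top y.\tag{5.1}$$

The following lemma contains the whole argument.

**Lemma 5.1.1.** Let $x,r\in\mathbb R^n$, $y\in\mathbb R^m$ and $\gamma\in[0,1]$. Set

$$x^+=(1-\gamma)x+\gamma r,\qquad s=\eta\operatorname{sgn}(b-Ax^+),\qquad y^+=(1-\gamma)y+\gamma s.$$

Then $V_r(x^+,y^+)\le(1-\gamma)V_r(x,y)$.

*Proof.* We use in turn that $p(x^+)=\mathcal L(x^+,s)$, that $\mathcal L$ is affine in each argument, and that $\mathcal L(x,s)\le p(x)$:

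$$\begin{aligned}
V_r(x^+,y^+)&=\mathcal L(x^+,s)-\mathcal L(r,y^+)\\
&=(1-\gamma)\big[\mathcal L(x,s)-\mathcal L(r,y)\big]+\gamma\big[\mathcal L(r,s)-\mathcal L(r,s)\big]\\
&\le(1-\gamma)V_r(x,y).\qquad\square
\end{aligned}$$

The main theorem is a special case.

**Theorem 5.1.2** ([8, Theorems 6.1.5 and 6.1.6]). For the iterates of Algorithm 3.1, let

$$U_k=\frac{\|b-Ax_k\|_1}{\xi}+\frac{c^\top x_k-b^\top y_k}{\eta\xi},\qquad U_{k,i}=U_k-\frac{[c-A^\top y_k]_i}{\eta}.$$

(a) If $y_k$ violates a dual constraint and $i=i_k$, then $U_{k+1,i}\le\frac{k}{k+1}U_{k,i}$.

(b) If $A^\top y_k\le c$, then $U_{k+1}\le\frac{k}{k+1}U_k$.

*Proof.* By (5.1), $\eta\xi\,U_{k,i}=V_{\xi e_i}(x_k,y_k)$ and $\eta\xi\,U_k=V_0(x_k,y_k)$ for all $k$ and $i$. Apply Lemma 5.1.1 with $r=r_k$ and $\gamma=1/(k+1)$. $\square$

No condition on the data, the starting point, or the sizes of $\xi,\eta>0$ was needed. As in [8], the same index $i$ appears on both sides of (a), so the theorem does not say that $\rho$ decreases at every step.

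A run of steps with a constant sign pattern amounts to one long step, which gives the multi-step version.

**Theorem 5.1.3** ([8, Theorem 6.1.7]). Let $k,\ell\ge1$, and suppose that $\operatorname{sgn}(b-Ax_t)$ is the same for $t=k+1,\dots,k+\ell$. Set $\bar r=\frac1\ell\sum_{t=k}^{k+\ell-1}r_t$ and

$$D_t=U_t-\frac{\bar r^\top(c-A^\top y_t)}{\eta\xi}.$$

Then $D_{k+\ell}\le\frac{k}{k+\ell}D_k$.

*Proof.* We have $\eta\xi\,D_t=V_{\bar r}(x_t,y_t)$. By (3.1), passing from iterate $k$ to iterate $k+\ell$ is the step of Lemma 5.1.1 with $r=\bar r$ and $\gamma=\ell/(k+\ell)$. $\square$

*Remark.* The proof in [8] takes every step of the run to be dual infeasible, and sums over the indices used in those steps; see its equation (6.34). In that case $\bar r=\frac{\xi}{\ell}\sum_t e_{i_t}$, and $D_t$ is the potential used there. Theorem 5.1.3 also allows dual feasible steps.

#### Relation to the primal-dual gap

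The other two theorems of [8] follow with the help of the standard exact penalty bounds, which appear in equivalent form in [10, Lemmas 3 and 4].

**Lemma 5.1.4.** Under Assumption 1, for all $x\ge0$ and $y\in\mathbb R^m$,

$$p(x)\ge v+(\eta-\|y^*\|_\infty)\|b-Ax\|_1,\qquad d(y)\le v-(\xi-e^\top x^*)\,\delta(y).$$

*Proof.* Feasibility of $y^*$ and of $x^*$ gives

$$v\le\mathcal L(x,y^*)\le c^\top x+\|y^*\|_\infty\|b-Ax\|_1,$$

$$v=\mathcal L(x^*,y)\ge b^\top y-(e^\top x^*)\,\delta(y).$$

Substitute these into the formulas for $p$ and $d$. $\square$

**Theorem 5.1.5** ([8, Theorem 6.1.2]). Under Assumption 1, Algorithm 3.1 cannot select the same violated dual constraint at every iteration from some point on.

*Proof.* Suppose that $r_k=r=\xi e_i$ for all $k\ge k_1$. For these $k$ we have $\delta(y_k)>0$, so Lemma 5.1.4 gives

$$\mathcal L(r,y_k)=d(y_k)<v.\tag{5.2}$$

By Lemma 5.1.1, $kV_r(x_k,y_k)$ is nonincreasing for $k\ge k_1$. Hence $p(x_k)<v+C/k$ for a constant $C$. Since $x_k\to r$ by (3.1), we get $p(r)\le v$. Lemma 5.1.4 now forces $Ar=b$ and $p(r)=v$. Then $\mathcal L(r,y_k)=c^\top r=p(r)=v$, contradicting (5.2). $\square$

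The proof in [8] imposes further lower bounds on $\xi$ and $\eta$. These turn out to be unnecessary.

Let (MLP) and (MDP) denote (LP) and (DLP) with the added constraints $x\in\mathcal X$ and $y\in\mathcal Y$, respectively.

**Theorem 5.1.6** ([8, Theorem 6.1.8]). Under Assumption 1, a pair $(x,y)\in\mathcal X\times\mathcal Y$ satisfies $\rho(x,y)=0$ if and only if $x$ is optimal for (MLP) and $y$ is optimal for (MDP).

*Proof.* Both programs have optimal value $v$, since $x^*\in\mathcal X$ and $y^*\in\mathcal Y$. By Lemma 5.1.4,

$$\rho(x,y)\ge(\eta-\|y^*\|_\infty)\|b-Ax\|_1+(\xi-e^\top x^*)\,\delta(y),\tag{5.3}$$

so $\rho$ can vanish only at a feasible pair. At a feasible pair, $\rho(x,y)=(c^\top x-v)+(v-b^\top y)$. Both terms are nonnegative, and they vanish exactly when $x$ and $y$ are optimal. $\square$

Unlike in [8], the pair $(x,y)$ need not satisfy the artificial bounds strictly.

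### 5.2 Connection to Robinson's theorem

The cancellation in Lemma 5.1.1 also works over a run in which both $r_t$ and $s_t$ vary. We use this to bound the gap itself. Throughout this section $(x_1,y_1)\in\mathcal X\times\mathcal Y$, so all iterates lie in $\mathcal X\times\mathcal Y$. Let $M=\max\mathcal L-\min\mathcal L$ over this set, and let $g_k=k\,\rho(x_k,y_k)$.

The vectors $z_t=(Ar_t,\,c^\top r_t,\,s_t)$ lie in a finite set $Z\subset\mathbb R^{2m+1}$ that does not depend on the trajectory. By finiteness, there is a constant $\Lambda$ with the following property. If $z\in Z$ lies in the affine hull of $S\subseteq Z$, then $z$ is an affine combination of points of $S$ whose coefficients have absolute values summing to at most $\Lambda$. Put $K=2\Lambda M$.

A *block* is a nonempty set $I=\{k,\dots,k'-1\}$ of consecutive steps. Write $\Delta(I)=g_{k'}-g_k$, and let $\dim I$ be the dimension of the affine hull of $\{z_t:t\in I\}$.

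**Lemma 5.2.1.** Let $W$ be the block formed by the last $w$ steps of a block $I$. If $\dim W=\dim I$, then $\Delta(I)\le Kw$.

*Proof.* Write $I=\{k,\dots,k'-1\}$, and define

$$E(r,s)=k'\big[p(x_{k'})-\mathcal L(x_{k'},s)\big]+k'\big[\mathcal L(r,y_{k'})-d(y_{k'})\big].$$

This is an affine function of $(Ar,c^\top r,s)$, and it is nonnegative on $\mathcal X\times\mathcal Y$. Let $(\bar r,\bar s)$ be the average of $(r_t,s_t)$ over $I$. By (3.1), the terms $\mathcal L(\bar r,\bar s)$ cancel as before:

$$g_{k'}-E(\bar r,\bar s)=k'\big[\mathcal L(x_{k'},\bar s)-\mathcal L(\bar r,y_{k'})\big]=k\big[\mathcal L(x_k,\bar s)-\mathcal L(\bar r,y_k)\big]\le g_k.$$

Thus $\Delta(I)\le E(\bar r,\bar s)$.

Now let $t\in W$ and $r\in\mathcal X$. By (3.1) and the minimality of $r_t$ at $y_t$,

$$k'\big[\mathcal L(r_t,y_{k'})-\mathcal L(r,y_{k'})\big]\le\sum_{u=t}^{k'-1}\big[\mathcal L(r_t,s_u)-\mathcal L(r,s_u)\big]\le Mw.$$

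Similarly, for $s\in\mathcal Y$, the maximality of $s_t$ at $x_{t+1}$ gives

$$k'\big[\mathcal L(x_{k'},s)-\mathcal L(x_{k'},s_t)\big]\le\sum_{u=t+1}^{k'-1}\big[\mathcal L(r_u,s)-\mathcal L(r_u,s_t)\big]\le Mw.$$

Hence $0\le E(r_t,s_t)\le2Mw$ for $t\in W$.

Since $\dim W=\dim I$, every $z_t$ with $t\in I$ lies in the affine hull of $\{z_u:u\in W\}$. Therefore $E(r_t,s_t)\le Kw$ for all $t\in I$. Averaging gives $E(\bar r,\bar s)\le Kw$. $\square$

**Theorem 5.2.2.** Suppose $(x_1,y_1)\in\mathcal X\times\mathcal Y$. With any tie-breaking in the choice of $i_k$, Algorithm 3.1 satisfies

$$\rho(x_k,y_k)\le C\,k^{-1/(2m+2)}\qquad(k\ge1),$$

where $C$ depends only on $A,b,c,\xi,\eta$ and the convention for $\operatorname{sgn}(0)$. Under Assumption 1, the quantities $\|b-Ax_k\|_1$, $\delta(y_k)$ and $|c^\top x_k-b^\top y_k|$ are also $\mathcal O(k^{-1/(2m+2)})$.

*Proof.* Fix an integer $N\ge1$. We show by induction on $q$ that

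$$\dim I\le q\ \text{ and }\ |I|\le N^{q+1}\quad\Longrightarrow\quad\Delta(I)\le K(q+1)N^q.\tag{5.4}$$

For $q=0$, apply Lemma 5.2.1 with $w=1$.

For $q\ge1$, set $w=N^q$. As long as the block has more than $w$ steps and its last $w$ steps have dimension less than $q$, delete those $w$ steps. At most $N$ pieces are deleted, and by induction each contributes at most $KqN^{q-1}$ to $\Delta(I)$. The block that remains either has at most $w$ steps, or has the same dimension $q$ as its last $w$ steps. In both cases Lemma 5.2.1 bounds its contribution by $Kw$. Adding the contributions proves (5.4).

For $k\ge2$, take $I=\{1,\dots,k-1\}$, $q=2m+1$ and $N=\lceil k^{1/(2m+2)}\rceil\le2k^{1/(2m+2)}$. Since $g_1\le M$, we obtain

$$k\,\rho(x_k,y_k)\le M+K(2m+2)\,2^{2m+1}\,k^{1-1/(2m+2)},$$

and this also holds for $k=1$. The bound on $\rho$ follows. The last assertion follows from (5.3) and the identity $c^\top x-b^\top y=\rho(x,y)-\eta\|b-Ax\|_1-\xi\,\delta(y)$. $\square$

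## 6 Conclusions and Future Work

The three potential inequalities for FWLP are one fact: an affine function shrinks by the factor $1-\gamma$ under a step of size $\gamma$ toward one of its zeros. Combined with Robinson's induction, the same fact shows that FWLP converges in gap from any start in $\mathcal X\times\mathcal Y$.

The exponent in Theorem 5.2.2 does not depend on $n$. However, we have not estimated $\Lambda$, and we do not claim that the exponent is sharp. We do not prove the $\mathcal O(1/\sqrt k)$ rate suggested by the experiments in [8]. Simultaneous fictitious play can converge at arbitrarily slow polynomial rates as the game grows [1], and it would be interesting to know whether FWLP can too.
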